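# Identifiability of Finite Mixture Models with Quadratically Many Groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study mixtures of polynomial trajectories with normal errors, observed on a panel whose subjects enter at $N$ distinct ages. The known covering condition guarantees identifiability for a number of groups proportional to $N$. We prove that two waves of measurements identify $cN^2$ groups, where $c>0$ depends only on the degree of the trajectories. This holds for every choice of entry ages and parameters, and the number of groups need not be known. We extend the result to models with covariates, and obtain higher powers of $N$ from further waves when the entry ages are spread out.

**Keywords:** Identifiability, Finite Mixture Models, Panel Data, Incidence Geometry.

## 1 Introduction

In a short panel, each subject is seen on a small part of a trajectory. The trajectory of a latent group must then be pieced together from subjects of different ages, without knowing which of them belong to that group. If this can be done in two ways, no amount of data will decide between them.

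Teicher ([16]) and Yakowitz and Spragins ([17]) established the identifiability of finite normal mixtures. For mixtures of regressions, Hennig ([8]) showed that it suffices to have fewer groups than the number of hyperplanes needed to cover the design points. Noel and Schiltz ([13], Theorem 2) carried this condition over to Nagin's trajectory model. For trajectories of degree $s$ and $N$ distinct entry ages, their theorem allows $K<\lceil N/s\rceil$ groups.

The same question appears in discrete tomography, where linear bounds go back to Rényi ([14]) and Heppes ([9]); see also Dym et al. ([3]). Matoušek, Přívětivý and Škovroň ([11]) and Lester and Sørensen ([10]) obtained nearly exponential bounds for almost every choice of projections. These do not apply to a prescribed design, and we shall see that the usual annual panel identifies only polynomially many groups. Alpers ([1]) recently proved a quadratic bound for all lattice directions by a 2-adic argument. In our terms, its planar case concerns straight lines observed once, at rational ages.

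In this paper, we replace the condition $K<\lceil N/s\rceil$ by
$$K\le cN^2$$
for every degree, every set of real entry ages and every panel with $T\ge2$ waves. The gain comes from a feature of panels that the covering condition does not use: all subjects age by the same amount between two waves. Without this feature, or with a single wave, the linear order is optimal. To our knowledge, no superlinear bound valid for all entry ages was available for $2\le T<s$. (When $T=s$, each subject misses only one direction of the parameter space, and convexity arguments apply.)

The proof rests on an incidence theorem of Guth and Zahl ([6]). That theorem leaves open the possibility of many intersections on a surface of bounded degree, and our main task is to exclude it. Bounds of the same order are known for tangencies of plane curves (Ellenberg, Solymosi and Zahl [4]) and, up to logarithms, for non-overlapping lenses (Sharir and Zahl [15]). The latter would cover subjects with disjoint age ranges, whereas here all the age ranges may overlap.

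Section two introduces the models. Section three reduces identifiability to a counting problem and states the results we borrow. Section four contains the theorems, their proofs and examples showing their limits.

## 2 Finite Mixture Models

Measurements are taken at times $0=t_1<\dots<t_T$, called waves. Subject $i$ enters at age $b_i\in\mathbb R$ and has age $b_i+t_j$ at wave $j$. In the base model of Nagin ([12]), a subject belongs to group $k$ with probability $\pi_k>0$, and then
$$Y_{ij}=P_k(b_i+t_j)+\varepsilon_{ij},\qquad j=1,\dots,T. \tag{1}$$
Here $P_k$ is a real polynomial of degree at most $s$, with $s\geq 1$, and the errors are independent with distribution $\mathcal N(0,\sigma_k^2)$. The variances may or may not coincide. Subjects with the same entry age have the same distribution, so we assume that $b_1,\dots,b_N$ are distinct.

A covariate that takes the value $z_j$ for all subjects at wave $j$, such as an economic indicator, leads to
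$$Y_{ij}=P_k(b_i+t_j)+\delta_kz_j+\varepsilon_{ij}. \tag{2}$$

Both models have the following form. Let $X(b)$ be a $T\times p$ matrix, $p\ge2$, whose entries are real polynomials in $b$ of degree at most $s$. Let
$$J=\sum_{k=1}^K\pi_k\,[\beta_k,\sigma_k^2]$$
be a probability distribution on $\mathbb R^p\times(0,\infty)$ with $K$ atoms, where brackets denote a point mass. The observation $Y_i$ has distribution
$$F_{i,J}=\sum_{k=1}^K\pi_k\,\mathcal N\big(X(b_i)\beta_k,\ \sigma_k^2I_T\big). \tag{3}$$

## 3 Identifiability

We say that $J$ is *identified* if the equalities $F_{i,J}=F_{i,\tilde J}$, $1\le i\le N$, imply $\tilde J=J$ for every finitely supported mixing distribution $\tilde J$. No bound is placed on the number of groups of $\tilde J$.

We start from the theorem of Yakowitz and Spragins ([17]).

**Proposition 1.** *A finite mixture of nondegenerate normal distributions on $\mathbb R^T$ determines its mixing distribution.*

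Let $S\subset\mathbb R^p$ be finite. Call $u\in S$ *tied at $i$* if $X(b_i)u=X(b_i)v$ for some $v\in S\setminus\{u\}$. Let $\tau(S)$ be the number of pairs $(u,i)$ such that $u$ is tied at $i$.

**Lemma 1.** *If $J$ has $K$ groups and is not identified, there is a set $S\subset\mathbb R^p$ with $2\le|S|\le2K$ and $\tau(S)\ge N|S|/2$.*

*Proof.* Let $\tilde J\ne J$ give the same distributions. Choose $\sigma^2$ such that
$$\mu(u)=J\{(u,\sigma^2)\}-\tilde J\{(u,\sigma^2)\}$$
is not identically zero. By Proposition 1, $\mu$ sums to zero on every fibre of every map $X(b_i)$. Hence $S^+=\{\mu>0\}$ and $S^-=\{\mu<0\}$ are nonempty. Moreover, for every $i$, each element of one of these sets has the same image under $X(b_i)$ as some element of the other. Also $|S^+|\le K$.

If $|S^-|\le|S^+|$, take $S=S^+\cup S^-$. Otherwise, take $S^+$ together with any $|S^+|$ elements of $S^-$. In both cases, at least half of the elements of $S$ are tied at every $i$. □

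To bound $\tau(S)$ from above, we use three published results. The first is a special case of the main theorem of Guth and Zahl ([6]). A *double point* of a family of curves is a point lying on at least two of them.

**Proposition 2.** *For every $s$ there are constants $C$ and $D$ with the following property. Given $n$ distinct irreducible curves of degree at most $s$ in $\mathbb C^3$, either they have at most $Cn^{3/2}$ double points, or some surface of degree at most $D$ contains at least $\sqrt n$ of them.*

The second is the Bézout inequality (see Heintz [7]).

**Proposition 3.** *If an algebraic subset of $\mathbb C^r$ is defined by polynomials of degree at most $D$, where $D\geq 1$, the degrees of its irreducible components sum to at most $D^r$.*

The third is a special case of the partitioning theorem of Guth ([5]). It is needed only in section 4.3.

**Proposition 4.** *Consider $n$ curves in $\mathbb R^{T+1}$, each the graph of a polynomial map $\mathbb R\to\mathbb R^T$ of degree at most $s$. For every integer $D\ge1$ there is a nonzero real polynomial $f$ of degree at most $D$ such that each connected component of $\{f\ne0\}$ meets at most $C_0nD^{-T}$ of the curves. The constant $C_0\ge1$ depends only on $s$ and $T$.*

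## 4 Identifiability of finite mixture models for panel data

We will use the following rank condition on model (3).

**(R)** For any two linearly independent vectors $u,v\in\mathbb C^p$, there is a $b\in\mathbb C$ such that $X(b)u$ and $X(b)v$ are linearly independent.

This condition concerns only the form of the model. It places no restriction on the entry ages.

### 4.1 The base model

**Theorem 1.** *For every $s\ge1$ there is a constant $c>0$ with the following property. In model (1), with any $T\ge2$ waves and any $N$ distinct entry ages, every mixing distribution with at most $cN^2$ groups is identified.*

A hyperplane through the origin contains at most $s$ of the vectors $(1,a,\dots,a^s)$, and any $s$ of them lie in such a hyperplane. The covering number in Theorem 2 of [13] is therefore $h=\lceil N/s\rceil$ at each wave. Theorem 1 raises the admissible number of groups from order $h$ to order $h^2$.

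The theorem follows from Lemma 1 and the next proposition.

**Proposition 5.** *Suppose that $T=2$ and that (R) holds. Then $\tau(S)\le C|S|^{3/2}$ for every finite $S\subset\mathbb R^p$, where $C$ depends only on $p$ and $s$.*

Assume these hypotheses. For independent $u,v$, the determinant of $(X(b)u,X(b)v)$ is a nonzero polynomial of degree at most $2s$. Consequently:

**(R′)** A subspace of $\mathbb C^p$ of dimension one or two contains a nonzero vector of $\ker X(b)$ for at most $2s$ values $b\in\mathbb C$.

Attach to each $u\in\mathbb C^p$ the curve
$$\gamma_u=\{(b,X(b)u):b\in\mathbb C\}\subset\mathbb C^3.$$
It is irreducible of degree at most $s$. By (R′), the curves of two different vectors meet in at most $2s$ points. If $u$ is tied at $i$, then $(b_i,X(b_i)u)$ is a double point.

The main step is the following lemma. Its proof uses a version at infinity of a classical fact: the limits of secants of a curve germ fill finitely many planes (Briançon, Galligo and Granger [2]).

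**Lemma 2.** *Let $Z=\{f=0\}\subset\mathbb C^3$ be a surface of degree at most $D$, and let $S\subset\mathbb C^p$ be finite. Then $Z$ contains at most $C|S|$ double points of the family $(\gamma_u)_{u\in S}$, where $C$ depends only on $p$, $s$ and $D$.*

*Proof.* **Step 1: the curves contained in $Z$.** Put
$$\mathcal Y=\{u\in\mathbb C^p:\gamma_u\subset Z\}.$$
A curve $\gamma_u$ with $u\notin\mathcal Y$ meets $Z$ in at most $sD$ points. It therefore suffices to count the intersections of curves with $u\in S\cap\mathcal Y$.

The set $\mathcal Y$ is defined by the vanishing of the coefficients of $b\mapsto f(b,X(b)u)$. These are polynomials of degree at most $D$ in $u$.

We have $\dim\mathcal Y\le1$. Otherwise the tangent space at some smooth point of $\mathcal Y$ contains a plane, on which $X(b)$ is injective for some $b$ by (R). The map $(b,u)\mapsto(b,X(b)u)$ on $\mathbb C\times\mathcal Y$ then has rank three at a point. Its image contains an open set, which cannot lie in $Z$.

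**Step 2: the branches at infinity.** We construct a set $E\subset\mathbb C$ of at most $4sD^{2p}$ elements such that, for $b\notin E$, the set
$$\mathcal V_b=\{(u,v)\in\mathcal Y^2:\ u\ne v,\ X(b)(u-v)=0\}$$
is finite. If $\mathcal Y$ is finite, take $E=\emptyset$ and go to Step 4.

Otherwise, choose a linear form $\xi$ that vanishes at none of the finitely many points at infinity of $\mathcal Y$. Then
$$\|u\|=O(1+|\xi(u)|)\qquad(u\in\mathcal Y). \tag{4}$$
Thus $\xi:\mathcal Y\to\mathbb C$ is proper, and over the exterior of a large disc it is an unramified covering. By Proposition 3 it has $m\le D^p$ sheets.

The substitution $\xi=w^k$, for a suitable integer $k\ge1$, makes this covering trivial. So there are holomorphic maps $u_1(w),\dots,u_m(w)$, defined for large $|w|$, which list the distinct points of $\mathcal Y$ with $\xi=w^k$. By (4), their Laurent expansions have the form
$$u_j(w)=w^kU_j+O(|w|^{k-1}),\qquad \xi(U_j)=1. \tag{5}$$
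For $j\ne l$, taking the leading term of the difference gives an integer $r_{jl}$ and a vector $V_{jl}\ne0$ with
$$u_j(w)-u_l(w)=w^{r_{jl}}\big(V_{jl}+o(1)\big),\qquad \xi(V_{jl})=0. \tag{6}$$
In particular, $U_l$ and $V_{jl}$ are linearly independent.

Consider the subspaces $\langle U_j,U_l\rangle$ for all $j,l$, and $\langle U_l,V_{jl}\rangle$ for $j\ne l$. There are at most $2m^2$ of them. Let $E$ be the set of $b$ for which one of them contains a nonzero vector of $\ker X(b)$. By (R′), $|E|\le4sm^2$.

**Step 3: finiteness of $\mathcal V_b$.** Suppose that $\mathcal V_b$ is infinite. We show that $b\in E$.

An infinite constructible subset of a complex affine space is unbounded. So there is a sequence of pairs $(u,v)\in\mathcal V_b$ tending to infinity. By symmetry we may assume $|\xi(v)|\le|\xi(u)|$, and then $\xi(u)\to\infty$ by (4). Passing to a subsequence, we may assume that $u=u_j(w)$ with $j$ fixed, and that $\xi(v)/\xi(u)$ has a limit $\theta$.

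First suppose that $\theta\ne1$. Along a further subsequence, $v/\xi(u)\to\theta U_l$ for some $l$. This follows from (4) if $\theta=0$, and from (5) otherwise. Hence
$$\frac{u-v}{\xi(u)}\longrightarrow U_j-\theta U_l.$$
The limit lies in $\ker X(b)$. It is nonzero because $\xi$ takes the value $1-\theta$ on it. So $b\in E$.

Now suppose that $\theta=1$. Choose $k$-th roots $w'$ of $\xi(v)$ with $w'/w\to1$. Along a subsequence, $v=u_l(w')$ with $l$ fixed. The derivative of $u_l(w)-w^kU_l$ is $O(|w|^{k-2})$, while
$$w^k-w'^k=kw^{k-1}(w-w')(1+o(1)).$$
It follows that $u_l(w)-u_l(w')=(w^k-w'^k)(U_l+o(1))$.

If $j=l$, then $w^k\ne w'^k$ since $u\ne v$. Dividing $u-v$ by $w^k-w'^k$ and taking the limit gives $U_l\in\ker X(b)$.

If $j\ne l$, then (6) gives
$$u-v=w^{r_{jl}}\big(V_{jl}+o(1)\big)+(w^k-w'^k)\big(U_l+o(1)\big).$$
Divide by the larger of the moduli of the two scalar factors, and pass to a subsequence along which both quotients converge. The limit of the right side is a nontrivial combination of the independent vectors $V_{jl}$ and $U_l$, and it lies in $\ker X(b)$. In both cases $b\in E$.

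**Step 4: counting.** At most $|E||S|$ double points have first coordinate in $E$. For the others, consider
$$\mathcal V=\{(u,v,b)\in\mathcal Y^2\times\mathbb C:X(b)(u-v)=0\}$$
and its Zariski open subset $\mathcal V^\circ$, defined by $u\ne v$ and $b\notin E$. The projection of $\mathcal V^\circ$ to the coordinate $b$ has finite fibres. So every irreducible component of $\mathcal V$ that meets $\mathcal V^\circ$ is a point or a curve. By Proposition 3, the degrees of these components sum to at most $\max(D,s+1)^{2p+1}$.

Take one such component, of degree $r$. If $u$ is constant on it, then by (R′) it contains at most $2s|S|$ points of $\mathcal V^\circ$ with $v\in S$. Otherwise some coordinate of $u$ is nonconstant on it and takes each value at most $r$ times. The component then contains at most $r|S|$ points with $u\in S$. Summing over the components proves the lemma. □

*Proof of Proposition 5.* Let $n=|S|$. All constants below depend only on $p$ and $s$.

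We first count double points. Apply Proposition 2 to the curves $\gamma_u$, $u\in S$. As long as the second alternative holds, record the surface, remove the curves it contains, and start again. If $n'$ curves remain before a removal, at most $n'-\sqrt{n'}$ remain after it, so $\sqrt{n'}$ drops by at least $1/2$. Hence at most $2\sqrt n$ surfaces are recorded.

By Lemma 2, each recorded surface contains $O(n)$ double points of the original family. Any other double point is a double point of the curves left at the end, and there are $O(n^{3/2})$ of those. Thus any $n$ of our curves have at most $C_1n^{3/2}$ double points.

Next, for $2\le k\le n$, let $M_k$ be the number of points lying on at least $k$ curves. Keep each curve independently with probability $2/k$, and let $n''$ be the number kept. A binomial variable with mean $2$ has median $2$, so each of these $M_k$ points remains a double point with probability at least $1/2$. Therefore
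$$\frac{M_k}2\le C_1\,\mathbb E\big[(n'')^{3/2}\big]\le C_1\big(\mathbb E[(n'')^2]\big)^{3/4}\le2C_1(2n/k)^{3/2}.$$
Finally, $\tau(S)$ is at most the number of incidences between curves and double points. Hence
$$\tau(S)\le2M_2+\sum_{k\ge3}M_k=O(n^{3/2}).\qquad\square$$

*Proof of Theorem 1.* It suffices to use the first two waves. The parameter is a polynomial $P$, and $X(b)P=(P(b),P(b+t_2))$.

Let $P,Q$ be linearly independent complex polynomials. If
$$P(b)Q(b+t_2)=P(b+t_2)Q(b)$$
for all $b$, then the rational function $P/Q$ is periodic and hence constant, a contradiction. So (R) holds.

If a distribution with $K$ groups is not identified, Lemma 1 and Proposition 5 give $N/2\le C\sqrt{2K}$. Any $c<1/(8C^2)$ therefore has the required property. □

#### Examples

Both examples adapt classical constructions of discrete tomography, the regular polygon and the cube (see [1], [11]). In both, $1\le T\le s$.

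*The hypotheses are needed.* Let $N$ be even, and put $\varphi_i=(2i-1)\pi/(2N)$ for $1\le i\le N$. Let $g$ be a polynomial of degree $T$ that takes each value $\tan\varphi_i$ at $T$ distinct real points. A large multiple of a Chebyshev polynomial will do. Observe subject $i$ at these $T$ ages, and define
$$P_k=\cos(k\pi/N)+g\,\sin(k\pi/N),\qquad k\in\mathbb Z/2N\mathbb Z.$$
At every age of subject $i$, the value of $P_k$ is $\cos(k\pi/N-\varphi_i)/\cos\varphi_i$. It is unchanged by $k\mapsto2i-1-k$, which reverses parity. With a common variance, the uniform mixtures over even and over odd $k$ thus have $N$ groups each and the same distributions.

For $T=1$, this shows that Theorem 1 needs a second wave. For $T\ge2$, it shows that the theorem fails for arbitrary arrays of ages, even if all $NT$ ages are distinct.

*A bound valid for all panels must be polynomial.* Take the annual panel $b_i=i$, $t_j=j-1$. Put $q_i(a)=\prod_j(a-b_i-t_j)$ and
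$$\mu=\sum_{A\subset\{1,\dots,N\}}(-1)^{|A|}\Big[\sum_{i\in A}q_i\Big].$$
This signed measure has mass $1$ at the zero polynomial. Adding $i$ to $A$ or removing it changes the sign of a term, but not its values at the ages of subject $i$. So the positive and negative parts of $\mu$, once normalized and given a common variance, are indistinguishable mixtures.

In each polynomial of the support, the coefficient of $a^{T-k}$ is an integer of size $O(N^{k+1})$. The two mixtures therefore have $O(N^{(T+1)(T+2)/2})$ groups.

### 4.2 Models with covariates

The argument applies to every model satisfying the rank condition.

**Theorem 2.** *Suppose that model (3) satisfies (R). For any $N$ distinct values $b_i$, every mixing distribution with at most $cN^2$ groups is identified, where $c>0$ depends only on $p$, $s$ and $T$.*

*Proof.* Assign $2s+1$ real numbers to each pair of rows of $X$, all these numbers being distinct. By interpolation, there is a real $2\times T$ polynomial matrix $M(b)$, of degree bounded in terms of $s$ and $T$, that selects each pair of rows at the numbers assigned to it.

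For independent $u,v$, some $2\times2$ minor of $(X(b)u,X(b)v)$ is a nonzero polynomial of degree at most $2s$. It is nonzero at one of the numbers assigned to its rows. So $M(b)X(b)$ satisfies (R).

Every tie for $X$ is a tie for $MX$. Proposition 5 gives $\tau(S)\le C|S|^{3/2}$, and Lemma 1 concludes the proof. □

For model (2), this tells us exactly when a quadratic bound holds for all entry ages.

**Proposition 6.** *Consider model (2).*

- *If the points $(t_j,z_j)$ are not collinear, then for any $N$ distinct entry ages, every mixing distribution with at most $cN^2$ groups is identified, where $c>0$ depends only on $s$.*
- *If they are collinear, then for every even $N$ there are $N$ distinct entry ages and a mixing distribution with at most $N$ groups that is not identified.*

*Proof.* For the first claim, keep three waves whose points are not collinear. We check (R).

Every plane of complex parameters has a basis $(P,\delta),(Q,0)$ with $Q\ne0$ and $\delta\in\{0,1\}$. The case $\delta=0$ was treated in Theorem 1. Suppose that $\delta=1$ and that the two images are dependent for all $b$. Then there is a rational function $H$ such that, for each of the three waves,
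$$H(x-t_j)=\frac{P(x)+z_j}{Q(x)}.$$
It is not constant, since the $z_j$ are not all equal.

Choose $\lambda_j$ with $\sum\lambda_j=\sum\lambda_jz_j=0$ and $\sum\lambda_jt_j=1$. Then $\sum\lambda_jH(x-t_j)=0$. But $(H(x-t)-H(x))/H'(x)\to-t$ as $x\to\infty$, so
$$\frac{\sum_j\lambda_jH(x-t_j)}{H'(x)}\longrightarrow-1.$$
This contradiction proves (R), and Theorem 2 applies.

For the second claim, write $z_j=\alpha+\alpha't_j$. If $\alpha'=0$, the covariate is confounded with the intercept, even for one group. Otherwise, the parameters
$$P(a)=x+y(a+\alpha/\alpha'),\qquad \delta=-y/\alpha'$$
give subject $i$ the mean $x+yb_i$ at every wave. The polygon example with $b_i=\tan\varphi_i$ then applies. □

### 4.3 The effect of further waves

We return to model (1). Let $L=t_T$ be the duration of the study, and let $\omega$ be the largest number of entry ages in a closed interval of length $L$. The ratio $\nu=N/\omega\ge1$ measures how far the entry ages are spread out. If $T>s$, a single entry age identifies every mixture, so we assume $T\le s$.

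**Theorem 3.** *Let $2\le T\le s$. There are constants $c,C>0$, depending only on $s$, such that in model (1) every mixing distribution with*
$$K\le c\,N^2\,\frac{\nu^{T-2}}{(\log_2 2\nu)^{C}}$$
*groups is identified.*

For the annual panel we have $\omega\le T$, and the bound is $N^T$ up to logarithms.

We lift a trajectory $P$ to the curve
$$\Gamma_P(a)=\big(a,P(a),P'(a),\dots,P^{(T-1)}(a)\big)\in\mathbb R^{T+1}.$$
Zahl used this lift to count exact tangencies of higher order ([18]), and combined it with polynomial partitioning for approximate ones ([19]). A recursion with growing degrees appears in [15]. We partition repeatedly and finish with Proposition 5, which accounts for the overlap of the age ranges.

We need to know that tied trajectories usually fall in the same cell. For a real polynomial $f(a,y_0,\dots,y_{T-1})$ and a multi-index $\alpha$, put
$$f_\alpha^P(a)=(\partial_y^\alpha f)(\Gamma_P(a)).$$
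Call a polynomial $g$ *$\eta$-steady at $b$* if $|g(a)-g(b)|\le\eta|g(b)|$ for all $a\in[b,b+L]$.

**Lemma 3.** *There is an $\eta\in(0,1)$, depending only on $s$, with the following property. Let $f\ne0$, and let $P\ne Q$ be trajectories that agree at $T$ points of $[b,b+L]$. If all $f_\alpha^P$ and $f_\alpha^Q$ are $\eta$-steady at $b$, then $\Gamma_P(b)$ and $\Gamma_Q(b)$ lie in the same connected component of $\{f\ne0\}$.*

*Proof.* An affine change of $a$, with the corresponding scaling of each $y_j$, reduces to $b=0$ and $L=1$. Put
$$R=Q-P,\qquad d=\max_{0\le a\le1}\sum_{j<T}|R^{(j)}(a)|>0.$$
There is a $\kappa\in(0,1]$, depending only on $s$, such that every combination $H=\sum_{j<T}c_jR^{(j)}$ satisfies
$$\max_{0\le a\le1}|H(a)-H(0)|\ge\kappa\,d\,\max_j|c_j|. \tag{7}$$
Indeed, $\deg R\ge T$, so $H$ is nonconstant unless all $c_j$ vanish. Write $R=R_0\prod_{j=1}^T(a-a_j)$ with $a_j\in[0,1]$, and normalize $R_0$ and $(c_j)$ to have norm one. Then (7) follows by compactness, the $a_j$ being allowed to coincide.

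Set $\lambda=\kappa/10$, $\eta=\lambda^2$ and $A_k=\max_{|\alpha|=k}|f_\alpha^P(0)|$. We claim that
$$dA_{k+1}\le\lambda A_k\qquad(k\ge0). \tag{8}$$
This is clear for $k\ge\deg f$. Assume it for all indices larger than $k$, and put $B=dA_{k+1}$. Then $d^rA_{k+r}\le\lambda^{r-1}B$ for $r\ge1$.

Choose $\alpha$ with $|\alpha|=k$ such that the numbers $c_j=f^P_{\alpha+e_j}(0)$ satisfy $\max|c_j|=A_{k+1}$, where $e_j$ is the $j$-th unit multi-index. Let $H=\sum c_jR^{(j)}$, so that $|H|\le B$ on $[0,1]$.

Expand $\partial_y^\alpha f$ in the variables $y$ around $\Gamma_P(a)$. By steadiness, the terms of order one differ from $H(a)$ by at most $\eta B$. The terms of order $r\ge2$ contribute at most $2A_{k+r}d^r/r!$. Hence, on $[0,1]$,
$$|f_\alpha^Q-f_\alpha^P-H|\le\eta B+2B\sum_{r\ge2}\frac{\lambda^{r-1}}{r!}\le3\lambda B.$$
In particular, $|f_\alpha^Q(0)|\le A_k+2B$. Now (7) and the steadiness of $f_\alpha^P$ and $f_\alpha^Q$ give
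$$10\lambda B\le6\lambda B+\eta(2A_k+2B)\le8\lambda B+2\lambda^2A_k.$$
Thus $B\le\lambda A_k$, which proves (8).

If $A_0=0$, then all $A_k$ vanish by (8). By steadiness, all $f_\alpha^P$ then vanish on $[0,1]$, and Taylor's formula gives $f=0$. So $A_0>0$.

On the segment from $\Gamma_P(0)$ to $\Gamma_Q(0)$, the value of $f$ differs from $f(\Gamma_P(0))$ by at most
$$\sum_{r\ge1}\frac{A_rd^r}{r!}\le(\exp\lambda-1)A_0<A_0.$$
Hence $f$ has no zero on that segment. □

*Proof of Theorem 3.* All constants depend only on $s$. For real $x\ge1$, let $\Phi(x)$ be the supremum of $\tau(S)/|S|$ over the nonempty sets of at most $x$ trajectories. Proposition 5, applied to two waves, gives
$$\Phi(x)\le C\sqrt x. \tag{9}$$

Fix $S$ with $|S|\le x$ and an integer $D\ge1$. Take $f$ from Proposition 4 for the curves $\Gamma_P$, $P\in S$. Mark the pair $(P,i)$ if some $f_\alpha^P$ is not $\eta$-steady at $b_i$.

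We count the marked pairs. A nonzero $g=f_\alpha^P$ has degree at most $sD$. If none of its complex zeros is within distance $2sDL/\eta$ of $b_i$, then factoring $g$ gives
$$|g(a)/g(b_i)-1|\le\exp(\eta/2)-1\le\eta\qquad(b_i\le a\le b_i+L).$$
Each zero is within that distance of $O(\omega D)$ entry ages. There are at most $(D+1)^T$ relevant multi-indices. So $O(\omega D^{T+2}|S|)$ pairs are marked.

For each component $\mathcal O$ of $\{f\ne0\}$, let $S_{\mathcal O}$ be the set of $P\in S$ whose curve meets $\mathcal O$. A curve meets at most $sD+1$ components, so
$$|S_{\mathcal O}|\le C_0xD^{-T},\qquad\sum_{\mathcal O}|S_{\mathcal O}|\le2sD|S|.$$

Fix $i$, and consider a fibre of $X(b_i)$ in $S$ with at least two elements. If at least two of them are unmarked at $i$, Lemma 3 places all the unmarked ones in a common set $S_{\mathcal O}$, where they are still tied at $i$. Otherwise, at least half of the elements are marked. Hence $\tau(S)$ is at most twice the number of marked pairs plus $\sum_{\mathcal O}\tau(S_{\mathcal O})$. Whenever $D^T\le x$, this gives
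$$\Phi(x)\le C\omega D^{T+2}+2sD\,\Phi(C_0xD^{-T}). \tag{10}$$

For $\rho\ge1$, put $\Psi(\rho)=\Phi(\omega^2\rho^T)/(\omega\rho)$. By (9), $\Psi(\rho)\le C\rho^{T/2-1}$. Taking $D=\lfloor\rho^{1/(T+2)}\rfloor$ in (10) gives
$$\Psi(\rho)\le C+C\Psi(\rho'),\qquad \rho'=C_0^{1/T}\rho/D\ge1.$$
For $\rho$ larger than a constant, $\rho'\le\rho^{1-1/(2T+4)}$. So $O(\log\log\rho)$ iterations reach a bounded value, where $\Psi$ is bounded. It follows that $\Psi(\rho)\le C(\log_2 2\rho)^C$ for all $\rho\ge1$, after enlarging $C$.

Now suppose that a distribution with $K$ groups is not identified. Put $\rho=\max\{1,(2K/\omega^2)^{1/T}\}$. Lemma 1 gives $N/2\le\Phi(2K)\le\omega\rho\Psi(\rho)$, and so
$$\nu\le C_2\,\rho\,(\log_2 2\rho)^{C_2}$$
for a constant $C_2\ge1$.

If $\nu\le C_2$, the assertion follows from Theorem 1. Otherwise $\rho>1$, and
$$\rho\ge\frac{\nu}{C_2(\log_2 2\nu)^{C_2}}.$$
This is trivial for $\rho\ge\nu$, and follows from the preceding inequality for $\rho<\nu$. Therefore
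$$2K=\omega^2\rho^T\ge C_2^{-T}N^2\nu^{T-2}(\log_2 2\nu)^{-TC_2},$$
which proves the theorem. □

We have not computed the constants, so these theorems improve on the covering condition for large $N$, and that condition remains the practical test for small panels. We also do not claim that the exponents are optimal. For two waves and $s\ge2$, the largest number of groups identified by every panel with $N$ entry ages lies between the orders $N^2$ and $N^6$.
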